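# TEMPO: Multi-Period Client Sampling for Near-Optimal Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $n$ of $m$ clients take part in each round of Federated Learning (FL), the sampling rule governs the convergence rate. DELTA and later optimal-allocation methods minimize the variance of a fresh gradient estimate. Their leading term therefore depends at best on the arithmetic mean of the clients' noise levels. We present TEMPO, which chooses a refresh period for each client together with its sampling probability. Under the assumptions of DELTA, it replaces the arithmetic mean by the power mean of order $2/3$, which lowers the leading term by a factor of up to $m$. It also lowers the cost of partial participation from $m^{2/3}/n$ to at most $\sqrt m/n$, without smoothness of the sample losses. A lower bound for all randomized algorithms with local steps shows that TEMPO is optimal up to constants for equal noise levels, and up to $O(\log^3 m)$ for arbitrary noise levels at small enough target error. We also show that the rate stated for DELTA omits a necessary term.

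## 1 Introduction

In FL, a server trains a model on data held by $m$ clients. Communication is expensive, so each round involves at most $n$ clients, and each of them computes $K$ stochastic gradients. Clients differ in their objectives and in the standard deviations $\sigma_i$ of their gradient noise. We ask how many rounds are needed to reach $\mathbb E\|\nabla f\|^2\le\epsilon$, and which clients should be contacted. Throughout,
$$\bar\sigma_q=\Big(\frac1m\sum_{i=1}^m\sigma_i^q\Big)^{1/q},\qquad\text{so that}\qquad \bar\sigma_{2/3}\le\bar\sigma_1\le\bar\sigma_2\le\sigma_L:=\max_i\sigma_i .$$

Wang, Guo, Lin and Tang [1] proposed DELTA, which samples clients according to gradient diversity and local variance. For its federated version, FedDELTA, they state the rate
$$\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac{f^0-f^*+\sigma_L^2}{\sqrt{nKT}}+\frac{\sigma_L^2+K\zeta_G^2}{KT}\Big),\tag{1}$$
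where $\zeta_G$ bounds the gradient diversity. Two difficulties remain in this work and its successors.

**1) Sampling probabilities alone stop at the arithmetic mean.** The bound behind (1) contains $\frac1{nm^2}\sum_i\sigma_i^2/p_i$. By Cauchy–Schwarz, this is at least $\bar\sigma_1^2/n$ for every probability vector $p$.

**2) The cost of partial participation is unsettled.** The rate (1) claims that heterogeneity affects only the $1/T$ term, which is false (Proposition 3.1). Control variates do remove heterogeneity from the leading term, but the best bound we know pays a factor $m^{2/3}/n$ [3].

**Toy Example and Motivation.** Let $k\ge n$ clients have noise level $\sigma$, and let the others be exact. Uniform sampling has noise constant $(k/m)\sigma^2/n$. The best importance sampling has $(k/m)^2\sigma^2/n$.

However, the noisy clients form only a $k/m$ fraction of the objective. If each client is $L$-smooth, their joint contribution is $(kL/m)$-smooth. An estimate of its gradient therefore stays useful for $m/k$ steps, and its cost can be shared among those steps. The constant becomes $(k/m)^3\sigma^2/n=\bar\sigma_{2/3}^2/n$.

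**Our contributions.**

- We prove a round complexity whose noise constant is $\bar\sigma_{2/3}^2/n+\bar\sigma_1^2/m$ and whose participation factor is $1+\min\{\sqrt m,\sigma_G/\sqrt\epsilon\}/n$ (Theorem 3.3). Here $\sigma_G$ bounds the dissimilarity of the clients. The algorithm needs no gradients from clients it has not contacted.
- We prove a lower bound that matches every term, up to constants for equal noise levels and up to logarithms in general (Theorem 5.1 and Corollary 5.2).
- Under mean-squared smoothness, client-specific periods close a sample-complexity gap left open by Chen, Wei and Luo [4] (Theorem 4.2).

## 2 Related Work

**Heterogeneous noise.** The closest result is D-NSS [4]. It uses $O(L\Delta\bar\sigma_1^2/\epsilon^2+mL\Delta/\epsilon)$ samples, where $\Delta$ is the initial gap. The matching lower bound in [4] allows each client to be only $mL$-smooth. It therefore does not apply to the usual FL setting [1–3], in which each client is $L$-smooth. In that setting we improve both terms. The mean $\bar\sigma_{2/3}$ already appears in [4], in an unmatched lower bound for a different oracle model.

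**Partial participation.** SCAFFOLD [2] and SCAFFOLD-M [3] have participation factors $(m/n)^{2/3}$ and $1+m^{2/3}/n$. The factor $\sqrt m$ is known for exact gradients [5, 6]. The factors $\sqrt m/n$ and $\sigma_G/(n\sqrt\epsilon)$ are known when the sample losses are smooth [3, 7]. These methods accumulate gradient differences, and rely on the noise in a difference shrinking with the step. Bounded variance does not provide this.

Our estimator uses nested reference points, as in SNVRG [8]. They are arranged on a binary tree, as in private optimization [9]. Refreshing parts of an objective at different frequencies goes back to gradient sliding [10] and lazy aggregation [11]. What we add is the joint choice of periods and probabilities from the noise levels, and batch sizes that control both error sources without a logarithmic loss.

**Lower bounds.** We use the chain method of Carmon et al. [12], and the random masking of the chain's frontier from Arjevani et al. [13]. Peng, Tang and Jia [14] proved the bound $\Omega(m+\sqrt mL\Delta/\epsilon)$ for exact, individually smooth finite sums. As in their construction, we spread each hidden direction across the clients and use a bounded radial map and a gate. Our bound also covers local steps, bounded dissimilarity and unequal noise.

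## 3 Theoretical Analysis and A Multi-Period Sampling Strategy

We minimize
$$f(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi}F_i(x,\xi),\qquad f(x_0)-\inf f\le\Delta .$$
In a **round**, the server contacts at most $n\le m$ distinct clients. Each makes at most $K$ calls to its stochastic gradient oracle, with fresh samples.

### 3.1 Assumptions

We work under the three assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Local variance).** For all $i$ and $x$, $\mathbb E\nabla F_i(x,\xi)=\nabla F_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(x)\|^2\le\sigma_i^2$.

**Assumption 3 (Dissimilarity).** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)\|^2\le(1+A^2)\|\nabla f(x)\|^2+\sigma_G^2$.

Assumption 3 is optional: our upper bounds allow $\sigma_G=\infty$.

**Table 1.** Round complexities in the form $\frac{L\Delta}{\epsilon}\big(\frac{V}{K\epsilon}+\Gamma\big)$, for $A=O(1)$. Start-up terms that do not involve $\Delta$ are omitted.

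| Method | Noise constant $V$ | Participation factor $\Gamma$ |
|---|---|---|
| FedAvg [2] | $\sigma_L^2/n$ | $1+\frac{\sigma_G}{\sqrt\epsilon}+(1-\frac nm)\frac{\sigma_G^2}{n\epsilon}$ |
| FedDELTA, as stated [1] | at least $\bar\sigma_1^2/n$ | see Proposition 3.1 |
| SCAFFOLD [2] | $\sigma_L^2/n$ | $(m/n)^{2/3}$ |
| SCAFFOLD-M [3] | $\sigma_L^2/n$ | $1+m^{2/3}/n$ |
| D-NSS [4], with $n=K=1$ | $\bar\sigma_1^2$ | $m$ |
| **FedTEMPO** | $\bar\sigma_{2/3}^2/n+\bar\sigma_1^2/m$ | $1+\min\{\sqrt m,\sigma_G/\sqrt\epsilon\}/n$ |
| **Lower bound** (Section 5) | the same, up to $\log^3m$ | the same |

### 3.2 Convergence Analysis of FedDELTA, Revisited

Our bound contains a participation term that is absent from (1). The following example shows that (1) cannot hold as stated.

**Proposition 3.1.** Let $m=2$, $n=K=1$, $x_0=1$ and $F_{1,2}(x)=\frac12(x\mp\zeta)^2$, with $\zeta>0$ and exact gradients. Let $\gamma\in(0,1]$ be the product of the global and local learning rates. Then FedDELTA satisfies $\mathbb E|f'(x_t)|^2\ge\min\{1,\gamma\zeta^2/2\}$ for all $t$.

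*Proof.* Both clients have gradient diversity $\zeta$, so DELTA samples uniformly. Thus $x_{t+1}=(1-\gamma)x_t\pm\gamma\zeta$ with a fair sign, and $\mathbb Ex_{t+1}^2=(1-\gamma)^2\mathbb Ex_t^2+\gamma^2\zeta^2$. This sequence moves monotonically from $1$ to $\gamma\zeta^2/(2-\gamma)$. Finally, $f'(x)=x$. ∎

With the prescribed $\gamma=T^{-1/2}$, the error is at least $\zeta^2/(2\sqrt T)$ for large $T$, whereas the leading term of (1) does not depend on $\zeta$. The example also contradicts the general bound [1, Theorem 3.5]. For $\gamma=1$, that bound tends to zero as $T\to\infty$ and the local learning rate tends to zero.

The proof in [1] treats the sampled objective as unbiased at $x_{t+1}$, although $x_{t+1}$ depends on the sample. Theorem 5.1 shows that no change of algorithm can remove our participation term.

### 3.3 An Improved Convergence Analysis for FedTEMPO

A **report** of client $i$ at $x$ is the mean of $K$ fresh stochastic gradients at $x$. The parameters of FedTEMPO are:

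- a number of server steps $N$ and periods $\tau_i\le N$, all in $\{1,2,4,\dots\}$, with mean $\bar\tau=\frac1m\sum_i\tau_i$;
- a probability vector $p$, with $p_i>0$ whenever $\sigma_i>0$;
- a round budget $W\ge1$ per step, a batch parameter $B\ge1$, and a step size $\eta$.

Put $\lambda_i=W\min\{1,np_i\}$. Client $i$ is **heavy** if $\lambda_i\tau_i\ge1$, and **light** otherwise. Heavy clients report in every one of their periods. Light clients are subsampled at several levels.

Let $2^J$ be the largest power of two not exceeding $\min\{\sqrt B,N\}$. For $0\le j\le\log_2N$, define
$$t_j=2^j\lfloor t/2^j\rfloor,\qquad B_j=2^{3(j-J)/2}B,\qquad r_{i,j}=\min\{1,B_j/m\}+\lambda_i\sqrt{2^j\tau_i},$$
$$C_j=\begin{cases}\{i\text{ light}:\tau_i\le2^j\},&j\le J,\\ \{i\text{ light}:\tau_i=2^j\},&j>J.\end{cases}$$

Positive demands $(r_i)$ are turned into integer counts $(\nu_i)$ by **stratified rounding**:

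- If $r_i\ge1$, set $\nu_i=\lceil r_i\rceil$.
- Put each remaining client in its own stratum. Merge two strata whenever their combined demand is at most $1$, until no merge is possible.
- Independently in each stratum, select at most one client, choosing $i$ with probability $r_i$. Set $\nu_i=1$ for the selected client and $\nu_i=0$ for the others.

> **Algorithm 1: FedTEMPO.** For $t=0,\dots,N-1$:
>
> 1. For each heavy $i$ with $\tau_i\mid t$, replace $g_i$ by the mean of $\lceil\lambda_i\tau_i\rceil$ new reports at $x_{\max\{t-\tau_i,0\}}$.
> 2. For each level $j$ with $2^j\mid t$, round $(r_{i,j})_{i\in C_j}$ to counts $(\nu_i)$ and set
> $$s_j=\sum_{i\in C_j}\frac1{\mathbb E\nu_i}\sum_{l=1}^{\nu_i}Y_{i,l}.$$
> If $j\ge J$, then $Y_{i,l}$ is a new report at $x_t$. If $j<J$, it is a new report at $x_t$ minus an independent new report at $x_{t_{j+1}}$.
> 3. Set $v_t=\frac1m\big(\sum_{i\text{ heavy}}g_i+\sum_js_j\big)$ and $x_{t+1}=x_t-\eta v_t$.
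>
> Output $\hat x$, chosen uniformly from $x_0,\dots,x_{N-1}$.

A server step may take several rounds, and all of them are counted below. The delay in line 1 lets a heavy client spread its reports over the preceding period.

**Theorem 3.2 (Convergence upper bound of FedTEMPO).** Let Assumptions 1–3 hold. Let $\eta=1/(6L\bar\tau)$ and $\min\{m,256(1+A^2)^2\}\le B\le m$. Then
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{24\bar\tau L\Delta}{N}+\frac{28\,\Phi}{KW}+\frac{8\sigma_G^2}{B}\mathbf 1\{B<m\},\qquad \Phi=\frac1{m^2}\sum_{i:\sigma_i>0}\frac{\sigma_i^2}{\tau_i\min\{1,np_i\}}.\tag{2}$$
Every run takes $O\big(NW+\bar\tau(N\sqrt B+B)/n\big)$ rounds.

The proof is in Appendix B. Each client's variance is divided by its own period, while the step size depends only on the average period.

### 3.4 Proposed Sampling Strategy: TEMPO

By (2), the leading cost $NW$ is proportional to $\bar\tau\Phi$. Hölder's inequality gives
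$$\Big(\sum_i\sigma_i^{2/3}\Big)^3\le\Big(\sum_i\frac{\sigma_i^2}{\tau_ip_i}\Big)\Big(\sum_i\tau_i\Big)\Big(\sum_ip_i\Big),$$
with equality when $p_i\propto\tau_i\propto\sigma_i^{2/3}$. TEMPO adapts this choice to the constraints $1\le\tau_i\le N$ and one report per client per round:
$$\omega_i=\max\Big\{1,\Big(\frac{\sigma_i}{\bar\sigma_{2/3}}\Big)^{2/3},\frac{\sigma_i}{\bar\sigma_1}\Big\},\qquad \tau_i=2^{\lceil\log_2\min\{N,\omega_i\}\rceil},\qquad p_i\propto\frac{\sigma_i}{\sqrt{\tau_i}}.\tag{3}$$
If all $\sigma_i$ vanish, take $\tau_i=1$ and $p_i=1/m$. Define
$$V_\star=\frac{\bar\sigma_{2/3}^2}n+\frac{\bar\sigma_1^2}m,\qquad V_{\rm IS}=\frac{\bar\sigma_1^2}n+\frac{\bar\sigma_2^2}m,\qquad M=\min\Big\{m,\ (1+A^2)^2+\frac{\sigma_G^2}\epsilon\Big\}.$$

**Theorem 3.3 (Convergence rate of FedTEMPO).** Let Assumptions 1–3 hold and let $0<\epsilon\le L\Delta$. With (3) and the values of $N,W,B$ given in Appendix C, FedTEMPO achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ in
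$$T=O\left(\frac{L\Delta\,V_\star}{K\epsilon^2}+\frac{L\Delta}{\epsilon}\Big(1+\frac{\sqrt M}{n}\Big)+\frac{V_{\rm IS}}{K\epsilon}+\frac Mn\right)\tag{4}$$
rounds. The implied constant is universal.

**Comparison with importance sampling.** When all periods equal $1$, every $p$ gives $\Phi\ge V_{\rm IS}/2$. Standard norm inequalities give $V_{\rm IS}/m\le V_\star\le V_{\rm IS}$. In the toy example, $V_\star=(k/m)V_{\rm IS}$ for every $n$. The gain therefore persists under full participation, where sampling probabilities play no role.

**Comparison with SCAFFOLD-M.** For equal noise levels and without Assumption 3, (4) has the same leading term as [3]. It replaces $m^{2/3}/n$ by $\sqrt m/n$.

## 4 FedPracTEMPO and FedTEMPO-VR: The Practical Algorithms

Rule (3) uses only the noise levels, and never the current gradients. FedPracTEMPO applies it to estimates $\hat\sigma_i$.

**Corollary 4.1 (Convergence rate of FedPracTEMPO).** If $\sigma_i\le\hat\sigma_i\le\kappa\sigma_i$ for all $i$, then (4) holds with its two noise terms multiplied by $\kappa^2$.

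Indeed, Assumption 2 holds with $\hat\sigma_i$, and every power mean grows by a factor of at most $\kappa$.

Client-specific periods also help when a sample can be evaluated at two points and the following condition holds.

**Assumption 4 (Mean-squared smoothness).** For all $x,y$,
$$\frac1m\sum_i\mathbb E\|\nabla F_i(x,\xi)-\nabla F_i(y,\xi)\|^2\le\bar L^2\|x-y\|^2 .$$

**Theorem 4.2 (Convergence rate of FedTEMPO-VR).** Let Assumptions 2 and 4 hold and let $0<\epsilon\le\bar L\Delta$. The algorithm of Appendix D achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ with a total of
$$O\Big(\frac{\bar L\Delta\,\bar\sigma_{2/3}}{\epsilon^{3/2}}+\frac{\bar\sigma_1^2}{\epsilon}+\frac{\sqrt m\,\bar L\Delta}{\epsilon}+m\Big)$$
stochastic gradients.

Chen, Wei and Luo prove a lower bound of exactly this order for linear-span algorithms [4, Theorem 4.3]. Their upper bound has $\bar\sigma_1$ in the first term, and they leave the gap open [4, Remark 4.4]. Theorem 4.2 attains their lower bound. It uses exact averaging by a server, and makes no claim about communication over a network.

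## 5 Lower Bounds

We now allow any randomized algorithm. The choice of clients may depend on all earlier rounds. Each of a client's $K$ query points may depend on all earlier rounds and on that client's earlier answers in the current round. The output may depend on the whole history.

**Theorem 5.1.** There is a universal constant $c>0$ with the following property. Let $m\ge16$, $\sigma_1\ge\dots\ge\sigma_m\ge0$ and $0<\epsilon\le c\min\{L\Delta,\sigma_G^2\}$. Suppose a $T$-round algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance, in every dimension, that satisfies Assumptions 1–3 with $A=0$. Then
$$T\ge c\left[\frac{L\Delta}\epsilon\Big(1+\frac{\sqrt M}n\Big)+\frac Mn+U\right],$$
where
$$U=\max_{\frac{m\epsilon}{c\sigma_G^2}\le k\le m}\Big(1+\frac{kL\Delta}{m\epsilon}\Big)\frac{k^2\sigma_k^2}{m^2K\epsilon\min\{k,n\}}$$
and $k$ ranges over positive integers.

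The proof is in Appendix E.

**Corollary 5.2 (Optimality of FedTEMPO).** In the setting of Theorem 5.1:

(a) If all $\sigma_i=\sigma$, the minimax number of rounds is
$$\Theta\Big(\frac{L\Delta\sigma^2}{nK\epsilon^2}+\frac{L\Delta}\epsilon\Big(1+\frac{\sqrt M}n\Big)+\frac Mn\Big).$$

(b) If $\epsilon\le c\sigma_G^2/m$, then (4) is optimal up to $O(\log^3m)$ for every $(\sigma_i)$. It is optimal up to a constant when all nonzero $\sigma_i$ are equal.

*Proof.* For (a), take $k=m$.

In (b), every $k$ is admissible. With $H_m=\sum_{k\le m}1/k$, termwise comparison gives
$$\bar\sigma_q^2\le H_m^{2/q}\max_k\,(k/m)^{2/q}\sigma_k^2 .$$
Apply this with $q=\frac23,1,2$. Use $\min\{k,n\}\le n$ for the terms of $V_\star,V_{\rm IS}$ with denominator $n$, and $\min\{k,n\}\le k$ for those with denominator $m$. Each of the four resulting noise terms in (4) is at most $H_m^3U$.

If exactly $k$ noise levels equal $\sigma$ and the rest vanish, then $V_{\rm IS}=(k/m)^2\sigma^2(\frac1n+\frac1k)$ and $V_\star=(k/m)V_{\rm IS}$. The noise terms then sum to at most $2U$. ∎

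Taking $n=1$ and $k\approx\sqrt m$ shows that $\bar\sigma_{2/3}$ in (4) cannot be replaced by $\bar\sigma_q$ for any $q<2/3$.

## 6 Conclusions, Limitations, and Future Works

Choosing refresh periods together with sampling probabilities improves both the noise term and the participation term of nonconvex FL. For equal noise levels, this determines the minimax round complexity in the range of Theorem 5.1.

For general noise levels a logarithmic gap remains, and we have not optimized the dependence on $A$. The lower bound needs high dimension. It also excludes nearly identical clients, with $\sigma_G^2\lesssim\epsilon$, where local steps may help. FedTEMPO needs bounds on the problem constants and assumes that the selected clients are available. We have not evaluated it experimentally.

## Appendix A. Techniques

For a random vector $Y$, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

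**Lemma A.1 (Stratified rounding).** The counts satisfy $\nu_i\le r_i+1$ and $\sum_i\nu_i\le1+2\sum_ir_i$.

Let the $Y_{i,l}$ be independent of one another and of the counts, with mean $\delta_i$ and variance at most $\varsigma_i^2$. Then $Z=\sum_i(\mathbb E\nu_i)^{-1}\sum_{l\le\nu_i}Y_{i,l}$ has mean $\sum_i\delta_i$, and
$$\operatorname{Var}Z\le\sum_i\frac{\varsigma_i^2}{r_i}+\sum_{i:r_i<1}\frac{\|\delta_i\|^2}{r_i}.$$

*Proof.* At most one stratum has demand at most $1/2$, and $\lceil r\rceil\le2r$ for $r\ge1$. This gives the bounds on the counts. The formula for the mean is immediate.

A client with $r_i\ge1$ contributes variance at most $\varsigma_i^2/r_i$. The contribution of a stratum has second moment at most $\sum_i(\varsigma_i^2+\|\delta_i\|^2)/r_i$, summed over that stratum. All these contributions are independent. ∎

**Lemma A.2 (Scheduling [15]).** Collecting $\nu_i$ reports from each client $i$, at points already known, takes at most $Q=\max\{\max_i\nu_i,\lceil\sum_i\nu_i/n\rceil\}$ rounds.

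*Proof.* List the reports client by client, and assign the $l$-th report to round $l\bmod Q$. No round contains a client twice, and no round contains more than $n$ reports. ∎

For iterates $x_{t+1}=x_t-\eta v_t$, define
$$\mathcal G=\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2,\qquad P=\sum_{t<N}\mathbb E\|x_{t+1}-x_t\|^2,\qquad\mathcal E=\sum_{t<N}\mathbb E\|v_t-\nabla f(x_t)\|^2 .$$
For our algorithms these are finite, by induction on $t$.

**Lemma A.3 (Path bound).** If deterministic indices satisfy $\max\{0,t-\tau\}\le a(t)\le b(t)\le t$, then
$$\sum_{t<N}\mathbb E\|x_{b(t)}-x_{a(t)}\|^2\le\tau^2P .$$

*Proof.* By Cauchy–Schwarz, the $t$-th term is at most $\tau$ times the sum of the last $\tau$ expected squared increments before $t$. Each increment occurs for at most $\tau$ values of $t$. ∎

**Lemma A.4 (Descent; cf. [6]).** If $f$ is $L$-smooth, then $\mathcal G\le2\Delta/\eta-(\eta^{-2}-L/\eta)P+\mathcal E$.

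*Proof.* Insert $2\langle\nabla f(x_t),v_t\rangle=\|\nabla f(x_t)\|^2+\|v_t\|^2-\|v_t-\nabla f(x_t)\|^2$ into
$$f(x_{t+1})\le f(x_t)-\eta\langle\nabla f(x_t),v_t\rangle+\tfrac L2\|x_{t+1}-x_t\|^2 .$$
Take expectations, sum over $t$, and multiply by $2/\eta$. ∎

## Appendix B. Convergence of FedTEMPO, Proof of Theorem 3.2

We repeatedly use $\sum_{l\ge0}2^{-l/2}<3.5$.

**Step 1: Decomposition of the error.** At step $t$, the register $s_j$ estimates $\sum_{i\in C_j}\delta_{i,j}^t$, where
$$\delta^t_{i,j}=\nabla F_i(x_{t_j})-\mathbf 1\{j<J\}\nabla F_i(x_{t_{j+1}}).$$
This holds because the register was last refreshed at step $t_j$, and $(t_j)_{j+1}=t_{j+1}$.

For a light client, the sum of $\delta_{i,j}^t$ over the levels containing $i$ telescopes to $\nabla F_i(x_{a_i(t)})$, where $a_i(t)=\tau_i\lfloor t/\tau_i\rfloor$. For a heavy client, $g_i$ estimates $\nabla F_i(x_{a_i(t)})$, where $a_i(t)=\max\{\tau_i\lfloor t/\tau_i\rfloor-\tau_i,0\}$. In both cases $0\le t-a_i(t)\le2\tau_i$. Put
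$$\bar v_t=\frac1m\sum_i\nabla F_i(x_{a_i(t)}).$$

Order all refreshes as they occur in Algorithm 1. The error of each has mean zero given the earlier ones, so these errors are orthogonal in $L^2$. Collecting a heavy client's reports early does not change their law, since they are not used before they are installed.

The set of refreshes in use at step $t$ is deterministic. Hence $\mathbb E\|v_t-\bar v_t\|^2$ is $m^{-2}$ times the sum of their expected conditional variances.

**Step 2: Staleness.** By Minkowski's inequality, Assumption 1 and Lemma A.3,
$$\Big(\sum_{t<N}\mathbb E\|\bar v_t-\nabla f(x_t)\|^2\Big)^{1/2}\le\frac Lm\sum_i2\tau_i\sqrt P=2L\bar\tau\sqrt P.\tag{5}$$

**Step 3: Local noise.** A heavy client contributes variance at most $\sigma_i^2/(K\lambda_i\tau_i)$. For a light client, apply Lemma A.1 with $\varsigma_i^2=2\sigma_i^2/K$. Its contribution to the first sum in that lemma, over all levels, is at most
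$$\sum_{j:2^j\ge\tau_i}\frac{2\sigma_i^2}{K\lambda_i\sqrt{2^j\tau_i}}\le\frac{7\sigma_i^2}{K\lambda_i\tau_i}.$$
Clients with $\sigma_i=0$ contribute nothing. Local noise therefore adds at most $7N\Phi/(KW)$ to $\sum_t\mathbb E\|v_t-\bar v_t\|^2$.

**Step 4: Client sampling.** If $r_{i,j}<1$, then $r_{i,j}\ge B_j/m$. After division by $m^2$, the second sum in Lemma A.1 at level $j$ is therefore at most $\frac1{mB_j}\sum_i\|\delta_{i,j}^t\|^2$.

For $j<J$, use Assumption 1, Lemma A.3 and $4^J\le B$. The total over these levels and all steps is at most
$$\sum_{j<J}\frac{4^{j+1}L^2P}{B_j}\le4L^2P\sum_{j<J}2^{(j-J)/2}\le10L^2P .$$

For $j\ge J$, the contribution vanishes if $B=m$, because then all $r_{i,j}\ge1$. If $B<m$, use Assumption 3 and $\sum_t\mathbb E\|\nabla f(x_{t_j})\|^2\le2^j\mathcal G$. The total is at most
$$\sum_{j\ge J}\frac{(1+A^2)2^j\mathcal G+N\sigma_G^2}{B_j}\le\frac{4(1+A^2)}{\sqrt B}\mathcal G+\frac{2N\sigma_G^2}B\le\frac{\mathcal G}4+\frac{2N\sigma_G^2}B .$$

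**Step 5: Descent.** Combining (5) with Steps 3 and 4, and using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and $\bar\tau\ge1$, gives
$$\mathcal E\le28\bar\tau^2L^2P+\frac{14N\Phi}{KW}+\frac{\mathcal G}2+\frac{4N\sigma_G^2}B\mathbf 1\{B<m\}.$$
Our step size satisfies $\eta^{-2}-L/\eta\ge30\bar\tau^2L^2$, so Lemma A.4 absorbs the term in $P$. Rearranging and dividing by $N$ proves (2).

**Step 6: Number of rounds.** Note that $\lambda_i\le W$ and $\sum_i\lambda_i\le nW$.

*Heavy clients.* A refresh needs at most $2\lambda_i\tau_i$ reports. The refreshes at $t=0$ need at most $2N\lambda_i$ reports from client $i$, so they take $O(NW)$ rounds by Lemma A.2.

For $t\ge\tau_i$, spread the reports evenly over steps $t-\tau_i,\dots,t-1$. Their query point $x_{t-\tau_i}$ is known by then. Each client gives at most $\lceil2\lambda_i\rceil\le3W$ reports per step, and there are at most $2NnW$ reports in total. Applying Lemma A.2 at each step gives $O(NW)$ rounds.

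*Light clients.* Here $\lambda_i\sqrt{\tau_i}<1$, so $r_{i,j}\le1+2^{j/2}$. Level $j$ is refreshed $N/2^j$ times, and each $Y_{i,l}$ needs at most two reports. By Lemmas A.1 and A.2, the number of rounds is at most a constant times
$$\sum_j\frac N{2^j}\Big(2^{j/2}+\frac1n\sum_{i\in C_j}\lambda_i\sqrt{2^j\tau_i}+\frac{|C_j|B_j}{nm}\Big).$$

The first term sums to $O(N)$. Since $i\in C_j$ implies $2^j\ge\tau_i$, the second sums to at most $3.5N\sum_i\lambda_i/n=O(NW)$.

For the third, use $|C_j|\le m$ when $j\le J$, and $|C_j|\le m\bar\tau/2^j$ when $j>J$. Its sum is at most
$$\frac{NB}{n2^J}\Big(\sum_{j\le J}2^{(j-J)/2}+\bar\tau\sum_{j>J}2^{-(j-J)/2}\Big)=O\Big(\frac{\bar\tau(N\sqrt B+B)}n\Big),$$
because $2^J\ge\frac12\min\{\sqrt B,N\}$. ∎

## Appendix C. Sampling Probabilities and Periods, Proof of Theorem 3.3

Let $N$ be the smallest power of two that is at least $432L\Delta/\epsilon$. Choose $\tau$ and $p$ by (3), and set
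$$W=1+\frac{84\Phi}{K\epsilon},\qquad B=\min\Big\{m,\ 256(1+A^2)^2+\frac{24\sigma_G^2}\epsilon\Big\}.$$
Each of the three quantities defining $\omega_i$ has mean $1$ over the clients. Since $\tau_i\le2\omega_i$, we get $\bar\tau\le6$. Each term in (2) is therefore at most $\epsilon/3$.

It remains to bound $\Phi$, and we may assume that some $\sigma_i>0$. From $1/\min\{1,np_i\}\le1+1/(np_i)$ and the choice of $p$,
$$\Phi\le\frac1{m^2}\sum_i\frac{\sigma_i^2}{\tau_i}+\frac1n\Big(\frac1m\sum_i\frac{\sigma_i}{\sqrt{\tau_i}}\Big)^2 .$$
Now $1/\tau_i\le1/\omega_i+1/N$. Use $\omega_i\ge\sigma_i/\bar\sigma_1$ in the first sum and $\omega_i\ge(\sigma_i/\bar\sigma_{2/3})^{2/3}$ in the second. This gives
$$\Phi\le\frac{\bar\sigma_1^2}m+\frac{\bar\sigma_2^2}{mN}+\frac1n\Big(\bar\sigma_{2/3}+\frac{\bar\sigma_1}{\sqrt N}\Big)^2\le2V_\star+\frac{2V_{\rm IS}}N .$$
Hence $NW\le N+168(NV_\star+V_{\rm IS})/(K\epsilon)$. Since $N=O(L\Delta/\epsilon)$ and $B\le256M$, the round count of Theorem 3.2 gives (4). ∎

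## Appendix D. Convergence of FedTEMPO-VR, Proof of Theorem 4.2

We use the recursive estimator of [16, 5], with a separate restart period for each client. Set $\eta=1/(2\bar L)$, $N=\lceil8\bar L\Delta/\epsilon\rceil$, and
$$b_i=1+\Big\lfloor\frac4{m\epsilon}\min\{\sigma_i\bar\sigma_1,\ \sigma_i^{4/3}\bar\sigma_{2/3}^{2/3}\}\Big\rfloor,\qquad\tau_i=\lceil\sqrt{mb_i}\rceil,\qquad r_i=\frac{\tau_i}m .$$
Using $1/\min\{a,b\}\le1/a+1/b$ for the first bound below, and one entry of the minimum for each of the other two,
$$\sum_i\frac{\sigma_i^2}{m^2b_i}\le\frac\epsilon2,\qquad\sum_ib_i\le m+\frac{4\bar\sigma_1^2}\epsilon,\qquad\sum_i\sqrt{\frac{b_i}m}\le\sqrt m+\frac{2\bar\sigma_{2/3}}{\sqrt\epsilon}.\tag{6}$$

At step $t$, each client with $\tau_i\mid t$ resets $g_i$ to the mean of $b_i$ stochastic gradients at $x_t$. For the other clients, round $(r_i)$ to counts $(\nu_i)$ and update
$$g_i\leftarrow g_i+\frac1{\mathbb E\nu_i}\sum_{l\le\nu_i}Y^t_{i,l},\qquad Y_{i,l}^t=\nabla F_i(x_t,\xi_{i,l})-\nabla F_i(x_{t-1},\xi_{i,l}),$$
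with fresh samples $\xi_{i,l}$. Then set $v_t=\frac1m\sum_ig_i$ and $x_{t+1}=x_t-\eta v_t$. Output a uniformly chosen point of $x_0,\dots,x_{N-1}$.

Errors introduced at different steps are orthogonal, and reset errors are orthogonal to increment errors. For $t'\le t$, apply Lemma A.1 to the increments made at step $t'$, replacing $Y_{i,l}^{t'}$ by zero for clients that have been reset by step $t$. An increment of client $i$ stays in use for at most $\tau_i$ steps. By (6) and Assumption 4,
$$\mathcal E\le\frac{N\epsilon}2+\sum_{t'=1}^{N-1}\sum_i\frac{\tau_i}{m^2r_i}\mathbb E\|Y_{i,1}^{t'}\|^2\le\frac{N\epsilon}2+\bar L^2P .$$

By Jensen's inequality, $f$ is $\bar L$-smooth. Lemma A.4 then gives $\mathcal G/N\le4\bar L\Delta/N+\epsilon/2\le\epsilon$.

The number of stochastic gradients is at most
$$\sum_ib_i\Big(1+\frac N{\tau_i}\Big)+2N\Big(1+2\sum_ir_i\Big)=O\Big(\sum_ib_i+N\sum_i\sqrt{b_i/m}\Big).$$
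Substituting (6) finishes the proof. ∎

## Appendix E. Proof of Theorem 5.1

Notation introduced in this appendix is local to it.

### E.1 A family of chain functions

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ as follows. The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,0.4]$, and equals $1$ on $[0.5,\infty)$. The function $\chi$ satisfies $\chi(0)=1$ and vanishes on $[10^{-4},\infty)$.

Let $u=(u_1,\dots,u_D)$ consist of unit vectors in $\mathbb R^d$. For $z=(z_1,\dots,z_D)\in(\mathbb R^d)^D$, put
$$\rho(z_j)=\frac{z_j}{\sqrt{1+\|z_j\|^2}},\qquad y_j=\langle u_j,\rho(z_j)\rangle\in(-1,1),\qquad y_0=1 .$$
For $w=(w_1,\dots,w_D)$, write $|w|=\max_j\|w_j\|$. Define
$$h(z)=\tfrac12\|z\|^2-\sum_{j=1}^D\psi(y_{j-1})(1+y_j),$$
$$h_w(z)=h(z)-\sum_{j=1}^DG_j\,\langle w_j-u_j,\rho(z_j)\rangle,$$
where $G_j=\psi(y_{j-1})\chi(Q_j)$ and $Q_j=\sum_{l\ge j}(y_l-0.3)_+^3$. The map $w\mapsto h_w$ is affine, and $h_u=h$.

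**Lemma E.1.** There are universal constants $C_0\ge1$ and $0<c_0\le1/5$ such that:

1. $h(0)-\inf h\le2D$.
2. $h_w$ is $C_0(1+|w|)$-smooth, and $\|\nabla h_w(z)-\nabla h_{w'}(z)\|\le C_0|w-w'|$ for all $z$.
3. If $y_D<1/2$, then $\|\nabla h(z)\|\ge c_0$.
4. For each $s\le D$, there is a function $h_w^{[s]}$ determined by $u_1,\dots,u_{s-1}$ and $w_1,\dots,w_s$, such that $\nabla h_w(z)=\nabla h^{[s]}_w(z)$ whenever $y_l<0.3$ for all $l\ge s$.

*Proof.* **(1)** We have $h(0)=-1$ and $h\ge-2D$.

**(2)** With $q=(1+\|z_j\|^2)^{-1/2}$, the Jacobian of $\rho$ is $qI-q^3z_jz_j^\top$. It has norm at most $1$, and the second derivative of $\rho$ has norm at most $6$. The $y_j$ depend on disjoint blocks. So for any $C^2$ function $\Lambda(y)$,
$$\|\nabla_z\Lambda\|\le\|\nabla_y\Lambda\|,\qquad\|\nabla_z^2\Lambda\|\le\|\nabla_y^2\Lambda\|+6\max_j|\partial_j\Lambda| .$$
As a function of $y$, the sum in $h$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Thus $h$ is $O(1)$-smooth.

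Next, $\|\nabla_yQ_j\|^2\le9Q_j$ and $\|\nabla_y^2Q_j\|\le6$. Since $\chi$ vanishes beyond $10^{-4}$, the value, gradient and Hessian of $G_j$ are bounded by universal constants. Those of $G_j\langle b,\rho(z_j)\rangle$ are therefore $O(\|b\|)$ for any vector $b$.

The closed supports of the $G_j$ are pairwise disjoint. Indeed, on the support of $G_j$ we have $y_{j-1}\ge0.4$, so $Q_{j'}\ge10^{-3}$ for all $j'<j$. Near any point, at most one term of the sum in $h_w$ is nonzero. Both claims follow.

**(3)** Let $j$ be the first index with $y_j<1/2$. Then $\psi(y_{j-1})=1$, so
$$\nabla_{z_j}h=z_j-a\nabla_{z_j}y_j,$$
where $a=1+\psi'(y_j)(1+y_{j+1})$ if $j<D$, and $a=1$ if $j=D$. In either case $1\le a\le a_{\max}:=1+2\|\psi'\|_\infty$.

Let $r=\|z_j\|$ and $q=(1+r^2)^{-1/2}$. Let $\theta$ be the angle between $z_j$ and $u_j$, chosen arbitrarily if $r=0$. Then $y_j=rq\cos\theta$ and
$$\|\nabla_{z_j}h\|^2=(r-aq^3\cos\theta)^2+a^2q^2\sin^2\theta .$$
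Consider the right side on the closed set
$$\{(r,\theta,a):r\ge0,\ 0\le\theta\le\pi,\ 1\le a\le a_{\max},\ rq\cos\theta\le1/2\}.$$
It is continuous, and tends to infinity uniformly as $r\to\infty$.

A zero would require $\theta=0$ and $r=aq^3$, and hence $q^4\le rq\le1/2$. But then $q^2=1-(rq)^2\ge3/4$, so $q^4\ge9/16$, a contradiction. The minimum is thus a positive universal constant.

**(4)** Consider the open set where $y_l<0.3$ for all $l\ge s$. There, all terms with $j>s$ vanish in both sums. Also $G_s=\psi(y_{s-1})$, so the two terms with $j=s$ add up to
$$-\psi(y_{s-1})\big(1+\langle w_s,\rho(z_s)\rangle\big).$$
For $j<s$, the sum $Q_j$ can be restricted to $l<s$. The resulting formula defines $h_w^{[s]}$ on the whole space. ∎

We also need a **flat version**, with $D=1$, $h_w(z)=\frac12\|z\|^2-\langle w_1,z\rangle$ and $h=h_u$. It is $1$-smooth for every $w$ and has gap $1/2$. Properties 2 and 4 are immediate. For property 3, note that $y_1$ is $1$-Lipschitz and equals $1/\sqrt2$ at $z=u_1$. So $y_1<1/2$ implies $\|\nabla h(z)\|=\|z-u_1\|>1/5$.

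### E.2 Two hard instances

Take $d=Rd_0$, and split the coordinates of $\mathbb R^d$ into $R$ groups of size $d_0$. For $j\le D$ and $a\le R$, let $e_{j,a}$ be supported on group $a$, with independent uniform entries $\pm d_0^{-1/2}$. All these vectors are independent. Set $u_j=R^{-1/2}\sum_ae_{j,a}$.

Client $i$ receives a tuple $w^i$, specified below, with $\frac1m\sum_iw^i=u$ and $|w^i|\le\mu$ for some $\mu\ge1$. Put $x_0=0$ and
$$F_i(x)=\frac{\alpha^2}\beta h_{w^i}\Big(\frac{\beta x}\alpha\Big),\qquad\alpha^2=\frac{8\epsilon}{c_0^2},\qquad\beta=\frac L{2C_0\mu},\qquad D=\Big\lfloor\frac{\beta\Delta}{2\alpha^2}\Big\rfloor .$$
If this gives $D=0$, use the flat version with $D=1$ and $\beta=L$. Its gap is $\alpha^2/(2L)$, which is at most $\Delta$ for small $c$.

In both cases Assumption 1 holds, the gap is at most $\Delta$, and $\nabla f(x)=\alpha\nabla h(\beta x/\alpha)$. Moreover,
$$D=\Omega\Big(1+\frac{L\Delta}{\mu\epsilon}\Big).\tag{7}$$
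By Lemma E.1(2), Assumption 3 holds with $A=0$ provided that
$$C_0^2\alpha^2\cdot\frac1m\sum_i|w^i-u|^2\le\sigma_G^2.\tag{8}$$

**Instance I (participation).** Let $R\le m$ be a positive multiple of $16$, and let $b=\lfloor m/R\rfloor$. Assign $b$ clients to each type $a\le R$, and give them $w_j^i=\frac m{b\sqrt R}e_{j,a}$. Any remaining clients get $w^i=0$. All gradients are exact. We may take $\mu=2\sqrt R$, and (8) holds if $9C_0^2\alpha^2R\le\sigma_G^2$.

**Instance II (noise).** Let $R=1$ and $\mu=m/k$. Set $w^i=\mu u$ for $i\le k$, and $w^i=0$ otherwise. The average in (8) equals $m/k-1$. So for small $c$, (8) holds for every $k$ allowed in the theorem.

Clients $i>k$ have exact gradients. For $i\le k$, the sample loss is obtained by replacing $w^i$ with $\xi w^i/\vartheta$, where
$$\xi\sim\text{Bernoulli}(\vartheta),\qquad\frac1\vartheta=1+\frac{\sigma_k^2}{C_0^2\alpha^2\mu^2}.$$
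This oracle is unbiased because $h_w$ is affine in $w$. By Lemma E.1(2), its variance is at most $C_0^2\alpha^2\mu^2(1/\vartheta-1)=\sigma_k^2\le\sigma_i^2$. So Assumption 2 holds.

### E.3 Progress is sequential

Define an **ideal run** of the algorithm, with stages $s=1,\dots,D$. During stage $s$, every query is answered using $h^{[s]}_w$ in place of $h_w$. The run stops if stage $D$ ends. For each query we also specify a set of **visible** vectors.

- In Instance I, a stage ends with the first round by which at least $R/16$ types have been contacted during that stage. The visible vectors are all $e_{j,a}$ with $j<s$, the vectors $e_{s,a}$ of types contacted in earlier rounds of the stage, and the vector $e_{s,a}$ of the querying client's own type, if it has one. At most $R/16$ vectors of block $s$ are visible.
- In Instance II, order the queries of each round client by client. A stage ends immediately after a query to a client $i\le k$ draws $\xi=1$. The visible vectors are $u_1,\dots,u_{s-1}$.

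Treat the output as one more query, which is made by no client and receives no answer.

**Lemma E.2.** Let $d_0\ge1600D(TnK+1)$. Suppose that, with probability at least $1/2$, stage $D$ of the ideal run has not ended after $T$ rounds. Then for some choice of the vectors $e_{j,a}$, the real run has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$.

*Proof.* Condition on the algorithm's random seed and on the oracle's coins. By Lemma E.1(4), each ideal query is determined by its visible vectors. These can be revealed one at a time, with each index determined by the vectors revealed before it. Given them, the other vectors remain independent and keep their original distribution.

Consider a query in stage $s$, and fix $l\ge s$. The visible vectors contribute at most $\sqrt{(R/16)/R}=1/4$ to $y_l$. Since $\|\rho\|\le1$, the remaining contribution has conditional mean zero and variance at most $1/d_0$. By Chebyshev's inequality, $y_l\ge0.3$ with probability at most $400/d_0$.

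There are at most $TnK+1$ queries. So with probability at least $3/4$, every ideal query satisfies $y_l<0.3$ for all $l$ at or beyond its stage. On this event, Lemma E.1(4) and induction over the queries show that the real and ideal runs agree for as long as the ideal run lasts.

With probability at least $1/4$, the real output therefore has $y_D<0.3$. By Lemma E.1(3),
$$\mathbb E\|\nabla f(\hat x)\|^2\ge\alpha^2c_0^2/4=2\epsilon .$$
This expectation includes the random vectors, so some fixed choice of them satisfies the same bound. ∎

### E.4 Counting rounds

In Instance I, each stage lasts at least $\max\{1,R/(16n)\}$ rounds. By Lemma E.2 and (7), a successful algorithm needs
$$T\ge D\max\Big\{1,\frac R{16n}\Big\}=\Omega\Big(\Big(1+\frac{L\Delta}{\epsilon\sqrt R}\Big)\Big(1+\frac Rn\Big)\Big).$$
For small $c$, the choice $R=16$ is admissible and gives $T=\Omega(L\Delta/\epsilon)$. The largest admissible $R$ is $\Omega(M)$, and gives
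$$T=\Omega\Big(\frac Mn+\frac{L\Delta\sqrt M}{n\epsilon}\Big).$$

In Instance II, the first $k$ clients receive at most $TK\min\{k,n\}$ queries. The expected number of completed stages is thus at most $\vartheta TK\min\{k,n\}$. If this is at most $D/2$, Markov's inequality shows that Lemma E.2 applies. A successful algorithm therefore needs
$$T>\frac D{2\vartheta K\min\{k,n\}}=\Omega\Big(\Big(1+\frac{kL\Delta}{m\epsilon}\Big)\frac{k^2\sigma_k^2}{m^2K\epsilon\min\{k,n\}}\Big).$$
Maximizing over $k$ gives $T=\Omega(U)$. Averaging the three lower bounds proves Theorem 5.1. ∎
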